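# Bias of post double Lasso under arbitrary regularization: A sharp analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bias of post double Lasso as a function of its two regularization parameters. For the fixed designs of Wüthrich and Zhu (2023), we give nearly matching finite sample bounds that allow any treatment effect and any coefficient magnitudes. These at least double their lower bound and raise its worst-case value by an asymptotically exact factor of eight. We then show that tuning cannot remove the bias. For orthogonal and Gaussian designs, including $p\gg n$, one sparse coefficient vector biases the estimator simultaneously at all penalty levels that select a moderate number of controls. We find the exact constant in this bound and penalties that attain it.

**Keywords:** post double Lasso, omitted variable bias, over-selection, regularization choice

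**JEL codes:** C21, C52, C55

## 1 Introduction

Post double Lasso (Belloni et al., 2014) is a standard tool for estimating a treatment effect with many controls. Wüthrich and Zhu (2023), henceforth WZ, proved that it can have a large omitted variable bias (OVB) even in sparse models. An obvious response is to lower the penalties. In their simulations, this helps when the treatment effect is zero and can hurt otherwise. This paper explains why, and determines how much the best choice of penalties can achieve.

The model is
$$Y=D\alpha^*+X\beta^*+\eta,\qquad D=X\gamma^*+v,\tag{1}$$
where $Y,D\in\mathbb R^n$ and $X$ is an $n\times p$ matrix of controls. At most $k$ controls are relevant, meaning that they enter one of the two equations.

The main result of WZ, their Proposition 1, bounds the bias from below conditionally on an event on which nothing is selected. It requires $\alpha^*=0$, one conservative penalty level, and coefficients of at most half that level. Their results for $\alpha^*\ne0$ give orders of magnitude at similar penalties. We improve on this in three steps.

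First, we give two-sided finite sample bounds without these three restrictions (Proposition 1). For orthogonal designs, the bounds are unconditional at every penalty level.

Second, we find the exact worst-case error at given penalties (Proposition 2). When $\alpha^*\neq0$, there is an explicit boundary below which the selection of irrelevant controls does more harm than the omission of relevant ones.

Third, our main result is a lower bound that holds *simultaneously* for all penalties that select at most $m$ controls (Proposition 3). Here $m$ is polynomially larger than $k$. Within this size limit, the bound covers cross-validation and even an oracle that knows $\alpha^*$. Its constant is attained.

The closest general result is the minimax bound of Cai and Guo (2017). They show that valid confidence intervals need length of order $n^{-1/2}+(k\log p)/n$ for Gaussian designs when $k\lesssim\min\{p^c,n/\log p\}$ with $c<1/2$. That bound has unspecified constants, and it exceeds the order $n^{-1/2}$ only when $p\gg n$. Ours is specific to post double Lasso, has an exact constant, and also applies when $k>\sqrt p$ or $p\le n/2$. In the last case OLS is root-$n$ consistent, so no minimax argument could give it.

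Wang et al. (2020) distinguish the over-fitting and under-fitting biases of refitted estimators. Attenuation from selecting on an outcome is classical (Goldberger, 1981), and McGrath and Mukherjee (2022) study the tuning of nuisance estimators in smoothness classes. Chetverikov et al. (2026) and Chernozhukov and Shi (2026) reduce the bias by changing the estimator. To our knowledge, the sharp trade-off between the two biases of post double Lasso has not been derived before.

## 2 Post double Lasso and its penalties

The errors $\eta\sim\mathcal N(0,\sigma_\eta^2I_n)$ and $v\sim\mathcal N(0,\sigma_v^2I_n)$ are independent of each other and of $X$. The reduced form is $Y=X\pi^*+u$, with $\pi^*=\beta^*+\alpha^*\gamma^*$ and $u=\eta+\alpha^*v$. Put $\sigma_u^2=\sigma_\eta^2+\alpha^{*2}\sigma_v^2$ and $K=\operatorname{supp}\beta^*\cup\operatorname{supp}\gamma^*$.

For $\lambda_1,\lambda_2>0$, let $\hat I_1$ and $\hat I_2$ be the supports of the minimizers of
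$$\frac1{2n}|Y-X\pi|_2^2+\lambda_1|\pi|_1\qquad\text{and}\qquad\frac1{2n}|D-X\gamma|_2^2+\lambda_2|\gamma|_1 .$$
The estimator $\tilde\alpha$ is the coefficient on $D$ in the OLS regression of $Y$ on $D$ and $X_S$, where $S=\hat I_1\cup\hat I_2$. Our benchmark is the oracle estimator $\hat\alpha=v^Tu/v^Tv$. It is unbiased and asymptotically normal with standard deviation $\sigma_\alpha=\sigma_\eta/(\sigma_v\sqrt n)$.

We use the standardized quantities
$$t_1=\frac{\sqrt n\lambda_1}{\sigma_u},\quad t_2=\frac{\sqrt n\lambda_2}{\sigma_v},\quad g=\frac{\sqrt n\gamma^*}{\sigma_v},\quad b=\frac{\sqrt n\beta^*}{\sigma_\eta},\quad r=\frac{\alpha^*\sigma_v}{\sigma_u},\quad s=\frac{\sigma_\eta}{\sigma_u}.$$
Thus $r$ is the correlation between $u_i$ and $v_i$, and $r^2+s^2=1$.

## 3 Numerical examples

The numbers in this section are evaluations of Proposition 1 with $\sigma_\eta=\sigma_v=1$.

The leading example of WZ has $(n,p)=(14238,384)$, $\alpha^*=0$, incoherence parameter $\phi=0.5$, and $\lambda_1=\lambda_2\approx0.142$. The table reports bounds on the conditional bias in units of $\sigma_\alpha$.

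| $k$ | $\beta_j^*=\gamma_j^*$ | WZ lower bound | New lower bound | New upper bound |
|---|---|---|---|---|
| 1 | $\lambda_1/2$ | 0.27 | 0.59 | 0.60 |
| 10 | $\lambda_1/2$ | 2.4 | 5.69 | 5.99 |
| 1 | 0.125 | not covered | 1.73 | 1.77 |
| 10 | 0.125 | not covered | 15.2 | 17.7 |

Next take an orthogonal design with $\alpha^*=1$, $\beta^*=\gamma^*=0$, and low penalties $t_1=t_2=2$. No relevant control can be omitted. Nevertheless, the estimator is biased toward zero by at least $0.62\,\sigma_\alpha$ when $(n,p)=(500,200)$, and by at least $1.99\,\sigma_\alpha$ when $(n,p)=(5000,2000)$.

## 4 Theoretical analysis

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $|A|$ for the size of a set, and $\|\cdot\|_\infty$ for the largest absolute row sum. Define
$$G(x,t)=\int_{-t}^ty\,\varphi(y-x)\,dy=x\{\Phi(t-x)-\Phi(-t-x)\}-\varphi(t-x)+\varphi(t+x).$$
All proofs are in the appendix.

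### 4.1 The contribution of a single control

**Assumption 1.** (i) $X$ is fixed, with $|X_j|_2^2\le n$ for every column. There is a set $A\supseteq K$ with $|A|\le n-3$, $X_A^TX_A=nI$, and $\|X_{A^c}^TX_A/n\|_\infty\le1-\phi$ for some $\phi\in(0,1]$. (ii) For some $\varsigma\in\{-1,1\}$, we have $\varsigma\alpha^*\le0$ and $\varsigma\beta_j^*\gamma_j^*\ge0$ for all $j$.

Taking $A=K$ gives the designs of WZ, and taking $A=\{1,\dots,p\}$ gives orthogonal designs. Part (ii) prevents different sources of bias from cancelling. It holds in their Proposition 1.

Let $d_j\sim\mathcal N(g_j,1)$ and $w_j\sim\mathcal N(b_j,1)$ be independent, and set
$$O_j=1\{|d_j|\le t_2,\ |rd_j+sw_j|\le t_1\},\qquad\psi_j=\mathbb E(d_jw_jO_j).$$
The variable $O_j$ will indicate that both Lasso steps omit control $j$.

**Lemma 1 (Common sign).** *Under Assumption 1(ii), there are functions $f_j\ge0$ such that, for every bounded measurable $F$,*
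$$\varsigma\,\mathbb E\{d_jw_jO_jF(|d_j|)\}=\int_0^{t_2}F(x)f_j(x)\,dx.$$
*In particular, $\varsigma\psi_j\ge0$. Moreover,*
$$\psi_j=\begin{cases}G(g_j,t_2)\,G(b_j,t_1)&\text{if }\alpha^*=0,\\ -2s^2\varphi(t_1)\,G(rt_1/s,\,t_2/s)&\text{if }j\notin K.\end{cases}\tag{2}$$

The second line of (2) shows that each irrelevant control in $A$ pulls the estimate toward zero.

### 4.2 Finite sample bounds on the bias

**Proposition 1 (Two-sided bound).** *Let Assumption 1 hold, let $\lambda_1,\lambda_2>0$, and put $\Psi=\sum_{j\in A}|\psi_j|$. There is an event $\mathcal M$ of positive probability, with*
$$\mathbb P(\mathcal M)\ge1-(p-|A|)\big(2e^{-\phi^2t_1^2/2}+e^{-\phi^2t_2^2/2}\big),$$
*such that*
$$\frac{\sigma_\eta}{\sigma_v}\,\frac{\Psi}{n+|g|_2^2+t_2^2}\ \le\ \varsigma\,\mathbb E(\tilde\alpha-\alpha^*\mid\mathcal M)\ \le\ \frac{\sigma_\eta}{\sigma_v}\,\frac{\Psi}{(n-|A|-2)\,\mathbb P(\mathcal M)}.\tag{3}$$
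*If $\alpha^*=0$, then $t_2^2$ on the left can be replaced by $2$.*

The event $\mathcal M$ does not restrict which members of $A$ are selected. It has probability one when $A$ contains all controls. The ratio of the two bounds tends to one if $|A|+|g|_2^2+t_2^2=o(n)$ and $\mathbb P(\mathcal M)\to1$.

In our notation, WZ take $\alpha^*=0$, $A=K$, $|K|=k$, and $t_1=t_2=t=2\phi^{-1}\sqrt{2(1+\tau)\log p}$ with $\tau>0$. On $K$, they set $g_j=g_0$ and $b_j=b_0$ with $0<|g_0|,|b_0|\le t/2$. Their bound is $\underline{\mathrm{OVB}}=\max_{y\in(0,1]}T_1(y)T_2(y)$, where
$$T_1(y)=\frac{\sigma_\eta}{\sigma_v}\,\frac{k|g_0b_0|/2}{(1+y)n+2kg_0^2},\qquad T_2(y)=1-ke^{-g_0^2/8}-p^{-\tau}-e^{-ny^2/8}.$$
It is conditional on a different event, whose probability is at least $1-ke^{-g_0^2/8}-2p^{-\tau}$.

**Corollary 1.** *In that setting, with $k\le n-3$,*
$$|\mathbb E(\tilde\alpha-\alpha^*\mid\mathcal M)|\ge2\,\underline{\mathrm{OVB}}\qquad\text{and}\qquad\mathbb P(\mathcal M)\ge1-3p^{-3-4\tau}.$$

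**Remark 1.** Let $p\to\infty$ and $kt^2=o(n)$. The bound of WZ never exceeds $(\sigma_\eta/\sigma_v)kt^2/(8n)$. Taking $g_0=b_0=t-\sqrt t$ in (3) gives a bias of $(1+o(1))(\sigma_\eta/\sigma_v)kt^2/n$. Since $|G(\cdot,t)|\le t$, the upper bound in (3) shows that this factor of eight is exact.

### 4.3 Sharp bounds for every regularization choice

We now allow $p\gg n$ together with low or data-dependent penalties. Let $m$ be a limit on the number of selected controls.

**Assumption 2.** (i) Either $X$ is fixed with $X^TX=nI_p$, or $X$ has independent $\mathcal N(0,1)$ entries. (ii) The parameters $\alpha^*,\sigma_\eta,\sigma_v$ are fixed, and $|K|\le k$. As $p\to\infty$,
$$k=p^{\kappa+o(1)},\qquad m=p^{\mu+o(1)},\qquad\log n=O(\log p),\qquad m\log p=o(\min\{n,k^2\}),$$
where $0<\kappa<\mu<1$. (iii) If $\alpha^*=0$ and $X$ is Gaussian, then $m^3\le k^2np^{-c}$ for some $c>0$.

Write $x_i=t_i/\sqrt{2\log p}$ and $x=(x_1,x_2)$. Define
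$$x_0=\sqrt{1-\mu},\qquad\omega_n=\frac{2\sigma_u}{\sigma_v}\,\frac{k\log p}{n},$$
$$B(x)=x_2(x_1+|r|x_2),\qquad H(x)=x_1^2+\frac{(|r|x_1-x_2)_+^2}{s^2}.$$
We use the convention $\operatorname{sgn}(0)=1$.

**Proposition 2 (Given penalties).** *Let Assumption 2 hold and fix $x_1,x_2>x_0$. Then $\mathbb P(|S|\le m)\to1$, uniformly in $(\beta^*,\gamma^*)$.*

*(i) Suppose that $\alpha^*=0$ or $H(x)>1-\kappa$. Then, uniformly in $(\beta^*,\gamma^*)$,*
$$|\tilde\alpha-\hat\alpha|\le(1+o_P(1))\,B(x)\,\omega_n=(1+o_P(1))\,\frac{k\lambda_2(\lambda_1+|\alpha^*|\lambda_2)}{\sigma_v^2}.$$
*For each $\varepsilon\in(0,1/3)$, there are coefficients for which $|\tilde\alpha-\hat\alpha|\ge(1-3\varepsilon)B(x)\omega_n$ with probability tending to one.*

*(ii) Suppose that $\alpha^*\ne0$ and $H(x)<1-\kappa$. Then, uniformly in $(\beta^*,\gamma^*)$, and in particular when both are zero,*
$$-\operatorname{sgn}(\alpha^*)(\tilde\alpha-\hat\alpha)=n^{-1}p^{1-H(x)+o_P(1)}.$$

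The error in (ii) exceeds $\omega_n$ by a power of $p$. This identifies the lowest useful penalty for the outcome equation. Put $x_*=x_0$ if $\alpha^*=0$. Otherwise let $x_*$ solve $H(x_*,x_0)=1-\kappa$, that is,
$$x_*=\begin{cases}\sqrt{1-\kappa}&\text{if }r^2(1-\kappa)\le1-\mu,\\ |r|\sqrt{1-\mu}+s\sqrt{\mu-\kappa}&\text{otherwise.}\end{cases}$$
Define
$$B_*=\sqrt{1-\mu}\,\big(x_*+|r|\sqrt{1-\mu}\big).$$

**Proposition 3 (All penalties at once).** *Let Assumption 2 hold and fix $\varepsilon\in(0,1/3)$.*

*(i) On any set $K$ of size $k$, let*
$$\gamma_j^*=(1-\varepsilon)x_0\sigma_v\sqrt{\frac{2\log p}n},\qquad\pi_j^*=-\operatorname{sgn}(\alpha^*)(1-\varepsilon)x_*\sigma_u\sqrt{\frac{2\log p}n},$$
*and let all other coefficients be zero. With probability tending to one,*
$$-\operatorname{sgn}(\alpha^*)\{\tilde\alpha(\lambda_1,\lambda_2)-\hat\alpha\}\ \ge\ (1-3\varepsilon)B_*\,\omega_n\tag{4}$$
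*holds simultaneously for all $\lambda_1,\lambda_2>0$ that select at most $m$ controls.*

*(ii) The choice $x=(1+\varepsilon)(x_*,x_0)$ satisfies $\mathbb P(|S|\le m)\to1$ and $|\tilde\alpha-\hat\alpha|\le\{(1+\varepsilon)^2+o_P(1)\}B_*\omega_n$, uniformly in $(\beta^*,\gamma^*)$.*

**Remark 2.** Some limit on $|S|$ is necessary, because vanishing penalties reproduce OLS when $p<n$. If $k\log p\gg\sqrt n$, then $\hat\alpha$ can be replaced by $\alpha^*$ in Propositions 2 and 3.

### 4.4 What the results say about tuning

For illustration, take $p\asymp n$, $\kappa=1/2$, $\mu=3/4$ and $\alpha^*=\sigma_\eta/\sigma_v$.

**Regime (i) (under-selection dominates).** With known variances, the rule of Belloni et al. (2012) corresponds to $x_1=x_2\approx1.1$. Its worst-case error is about $2.07\,\omega_n$.

**Regime (ii) (over-selection dominates).** Halving both penalties gives $H(x)\approx0.30<1-\kappa$. The estimate is then attenuated by roughly $n^{-0.30}$, for all $k$-sparse coefficients. Proposition 2 has no such regime at $\alpha^*=0$. This agrees with the simulations of WZ.

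**Regime (iii) (optimal balance).** The best penalties are unequal, $x\approx(0.71,0.50)$. They give $B_*\omega_n\approx0.53\,\omega_n$.

## 5 Implications for inference and comparison to OLS

**Corollary 2.** *Let Assumption 2 hold, with $(k\log p)/\sqrt n\to\ell\in[0,\infty]$. Consider rules for choosing $(\lambda_1,\lambda_2)$ that satisfy $\mathbb P(|S|\le m)\to1$ uniformly. A rule may depend on the data and on the true parameters.*

*(i) Some such rule gives $\tilde\alpha-\hat\alpha=o_P(n^{-1/2})$ uniformly in $(\beta^*,\gamma^*)$ if and only if $\ell=0$.*

*(ii) For any such rule and fixed $z>0$, an interval centered at $\tilde\alpha$ with half-length at most $(z+o_P(1))\sigma_\alpha$ has worst-case coverage at most $\Phi(z-2\ell B_*/s)+o(1)$.*

Hence the sparsity condition $k\log p=o(\sqrt n)$ of Belloni et al. (2014) cannot be relaxed by tuning within the size limit. For example, if $p=n/2$ and $k=n^{0.6}$, the worst-case coverage tends to zero. The OLS $t$-interval with all controls is exact in the same model.

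## 6 Recommendations for practice

First, the two penalties should be chosen separately. In our designs and within the size limit, lowering the treatment penalty reduces the leading worst-case error. Lowering the outcome penalty helps only up to the boundary $H(x)=1-\kappa$, unless $\alpha^*=0$.

Second, simulations used to assess a tuning rule should include non-zero treatment effects.

Third, agreement among estimates at different penalties does not rule out bias. In (4), all of them err in the same direction.

## 7 Conclusion

Tuning can improve the constant in the worst-case bias of post double Lasso, but not its order, and we have found the best constant. The results assume normal homoscedastic errors and do not cover estimated penalty loadings. Propositions 2 and 3 are asymptotic and concern uncorrelated controls. We do not know whether Assumption 2(iii) can be removed.

# Appendix

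## Notation

Let $Z=X/\sqrt n$ and $e=\eta/\sigma_\eta$. From now on, $D$ and $v$ are divided by $\sigma_v$, and $Y$ and $u$ by $\sigma_u$. With $h=rg+sb$,
$$D=Zg+v,\qquad W:=Zb+e,\qquad Y=rD+sW=Zh+u,\qquad u=rv+se.$$
The two Lasso steps minimize $\frac12|Y-Z\theta|_2^2+t_1|\theta|_1$ and $\frac12|D-Z\theta|_2^2+t_2|\theta|_1$. Let $P_T$ be the projection on the span of the columns $Z_T$, and let $M_T=I-P_T$. By the Frisch–Waugh theorem,
$$\tilde\alpha-\alpha^*=\frac{\sigma_\eta}{\sigma_v}\frac NQ,\qquad N=D^TM_SW,\qquad Q=D^TM_SD.$$
Replacing $Y$ by $-Y$ reverses the signs of $\alpha^*,\beta^*,\tilde\alpha,\hat\alpha$. We may therefore take $\varsigma=1$ in Appendix A and $r\ge0$ in Appendix B.

We use three standard facts about the Lasso with penalty $t>0$ (see Tibshirani, 2013).

- A vector $\hat\theta$ is a solution if and only if its residual $\rho$ satisfies the KKT condition $Z^T\rho=t\xi$, where $\xi$ is a subgradient of $|\cdot|_1$ at $\hat\theta$.
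- The residual is the Euclidean projection of the response on $\{a:|Z^Ta|_\infty\le t\}$.
- If $Z$ has a density, then almost surely, for all responses and all $t>0$, the solution is unique and its active columns are linearly independent.

## A Proofs for the finite sample results

### A.1 Lemma 1

Pairing $(d_j,w_j)=(x,w)$ with $(-x,-w)$ gives the stated representation, with
$$f_j(x)=2x\varphi(x)e^{-(g_j^2+b_j^2)/2}\int_{\{w:\,|rx+sw|\le t_1\}}w\,\varphi(w)\cosh(g_jx+b_jw)\,dw.$$
The range of integration is an interval centered at $-rx/s\ge0$. So for $w>0$, it contains $w$ whenever it contains $-w$. Also $\cosh(g_jx+b_jw)\ge\cosh(g_jx-b_jw)$ for $w>0$, because $g_jb_j\ge0$. Hence $f_j\ge0$.

The first line of (2) follows from independence. For $j\notin K$, integrating out $w_j$ gives
$$\psi_j=\int_{-t_2}^{t_2}x\varphi(x)\Big\{\varphi\Big(\frac{t_1+rx}s\Big)-\varphi\Big(\frac{t_1-rx}s\Big)\Big\}dx=-2\varphi(t_1)\int_{-t_2}^{t_2}x\,\varphi\Big(\frac{x-rt_1}s\Big)dx.$$
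Here we used symmetry and the identity $x^2+(t_1-rx)^2/s^2=t_1^2+(x-rt_1)^2/s^2$. Substituting $x=sy$ gives the second line. ∎

### A.2 Proposition 1

Let $\mathcal M$ be the event that, for all $j\notin A$,
$$|Z_j^TM_Av|<\phi t_2\qquad\text{and}\qquad|r|\,|Z_j^TM_Av|+s\,|Z_j^TM_Ae|<\phi t_1.$$
It has positive probability. The second left side equals $\max_\pm|Z_j^TM_A(rv\pm se)|$. All three normal variables involved are centered, with variance at most one. The bound on $\mathbb P(\mathcal M)$ follows from $2\Phi(-y)\le e^{-y^2/2}$.

We use the witness construction of Wainwright (2009). Soft-threshold $Z_A^TD$ at $t_2$ and set the other coefficients to zero. The residual is $M_Av+Z_Ac$ with $|c|_\infty\le t_2$. On $\mathcal M$, its inner product with any $Z_j$, $j\notin A$, is smaller than $\phi t_2+(1-\phi)t_2$ in absolute value. Hence this vector is the unique Lasso solution. The same argument applies to $Y$.

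For $j\in A$, put $d_j=Z_j^TD$ and $w_j=Z_j^TW$. These pairs have the laws given in Section 4.1. They are independent of each other and of $(M_Av,M_Ae)$, and hence of $\mathcal M$. On $\mathcal M$,
$$N=v^TM_Ae+\sum_{j\in A}d_jw_jO_j,\qquad Q=|M_Av|_2^2+\sum_{j\in A}d_j^2O_j.$$
Every term of $N/Q$ is integrable, since $\mathbb E|M_Av|_2^{-2}=1/(n-|A|-2)$. Changing the sign of $M_Ae$ preserves $\mathcal M$ and $Q$, so $\mathbb E(v^TM_Ae/Q\mid\mathcal M)=0$.

Let $Q_{-j}=Q-d_j^2O_j$. By Lemma 1, term $j$ has conditional mean zero if $\psi_j=0$. Otherwise
$$\mathbb E\Big(\frac{d_jw_jO_j}Q\,\Big|\,\mathcal M\Big)=\psi_j\,\mathbb E\Big(\frac1{\chi_j^2+Q_{-j}}\,\Big|\,\mathcal M\Big),\tag{A.1}$$
where $\chi_j$ is an independent variable with density $f_j/\psi_j$ on $(0,t_2]$. The upper bound in (3) follows from $Q_{-j}\ge|M_Av|_2^2$.

Given $M_Ae$ and the direction of $M_Av$, the event $\mathcal M$ truncates $|M_Av|_2$ from above. Thus $\mathbb E(|M_Av|_2^2\mid\mathcal M)\le n-|A|$, and
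$$\mathbb E(Q_{-j}\mid\mathcal M)\le n-1+|g|_2^2-g_j^2.$$
Jensen's inequality in (A.1), with $\mathbb E\chi_j^2\le t_2^2$, gives the lower bound.

If $\alpha^*=0$, then $f_j(x)$ is proportional to $x|\varphi(x-g_j)-\varphi(x+g_j)|$. Removing the truncation at $t_2$ can only increase its second moment. Therefore $\mathbb E\chi_j^2\le\mathbb Ed_j^3/\mathbb Ed_j=g_j^2+3$, which proves the last claim. ∎

### A.3 Corollary 1

The probability bound follows from $\phi^2t^2/2=4(1+\tau)\log p$.

It suffices to consider $y$ with $T_2(y)>0$. Then $p\ge2$, and one of $ke^{-g_0^2/8}$ and $e^{-ny^2/8}$ is below $1/2$. Hence $kg_0^2+ny>2$, so
$$n+kg_0^2+2\le(1+y)n+2kg_0^2.\tag{A.2}$$
For $0\le x\le t/2$, the derivative of $x-G(x,t)$ is
$$t\varphi(t-x)+\Phi(x-t)+t\varphi(t+x)+\Phi(-t-x)\le\epsilon:=(0.4t+0.5)\big(e^{-t^2/8}+e^{-t^2/2}\big).$$
As $G(\cdot,t)$ is odd, $|G(x,t)|\ge(1-\epsilon)|x|$ for $|x|\le t/2$. Since $e^{-t^2/8}\le p^{-1-\tau}\le1/2$ and $t^2/4\le e^{3t^2/32}$,
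$$2\epsilon\le(0.9t+1.125)e^{-t^2/8}\le(t^2/4+2)e^{-t^2/8}\le e^{-t^2/32}+p^{-\tau}\le1-T_2(y).$$
Thus $\Psi\ge(1-\epsilon)^2k|g_0b_0|\ge T_2(y)k|g_0b_0|$. With (A.2), the lower bound of Proposition 1 is at least $2T_1(y)T_2(y)$. ∎

## B Proofs for the sharp bounds

### B.1 Preliminary

Put $L=\log p$, and write "whp" for "with probability tending to one". We argue along arbitrary coefficient sequences, which gives uniformity. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $p$, on $j$, or on the penalties within the ranges considered. Results for the Lasso of $D$ apply equally to that of $Y$.

Let $\bar v=Z^Tv$, $\bar e=Z^Te$ and $\bar u=Z^Tu$. Set $\delta=0$ for the orthogonal design and $\delta=C\sqrt{mL/n}=o(1)$ for the Gaussian design. There are independent vectors $\zeta_j\sim\mathcal N(0,I_2)$ such that, whp,
$$\|Z_T^TZ_T-I\|_2\le\delta\ \text{ for all }|T|\le3m,\qquad\max_j|\zeta_j-(\bar v_j,\bar e_j)|_2\lesssim\delta\sqrt L,\tag{B.1}$$
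$$\max_j(\bar v_j^2+\bar e_j^2)\le4L,\qquad\sum_{j\in K}(\bar v_j^2+\bar e_j^2)\le3k,\qquad\big||v|_2^2-n\big|+|v^Te|\lesssim\sqrt{nL}.\tag{B.2}$$

In the orthogonal case, take $\zeta_j=(\bar v_j,\bar e_j)$. In the Gaussian case, the singular values of $Z_T$ lie within $(\sqrt{|T|}+y)/\sqrt n$ of one with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). A union bound gives the first claim. Given $(v,e)$, the pairs $(\bar v_j,\bar e_j)$ are independent $\mathcal N(0,\hat\Sigma)$, where $\hat\Sigma=(v,e)^T(v,e)/n=I+O(\sqrt{L/n})$ whp. Take $\zeta_j=\hat\Sigma^{-1/2}(\bar v_j,\bar e_j)^T$. The other claims follow from normal and chi-square tail bounds. We work on these events below.

Let $\hat\theta$ and $\rho$ be the solution and residual for $D$, and put $\Delta=\hat\theta-g$. Suppose that $t_2\lesssim\sqrt L$ and $|\hat I_2|\le m$. Then $\Delta$ is supported on $T=\hat I_2\cup K$, and the KKT condition gives $|Z_T^TZ_T\Delta_T|_\infty\le t_2+2\sqrt L$. Therefore
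$$|\Delta|_2+|\rho-v|_2\lesssim\sqrt{mL}.\tag{B.3}$$

**Lemma 2 (Model size).** *(i) For fixed $x_2>x_0$, whp $|\hat I_2|\le m/2$. (ii) For fixed $\varepsilon\in(0,1)$, whp every penalty with $|\hat I_2|\le m$ has $x_2\ge(1-\varepsilon)x_0$.*

*Proof.* By (B.1) and binomial concentration, for fixed $y\in(0,1)$ the number of $j$ with $|\bar v_j|>y\sqrt{2L}$ is $p^{1-y^2+o_P(1)}$.

(i) Choose $y\in(x_0,\min\{x_2,1\})$, and let $E=K\cup\{j:|\bar v_j|>y\sqrt{2L}\}$. Whp $|E|\le m'$ for a deterministic integer $m'=o(m)$. Multiplying $Z^TZ\Delta=\bar v-t_2\xi$ by $\Delta$ gives
$$|Z\Delta|_2^2+c\sqrt L\,|\Delta_{E^c}|_1\lesssim\sqrt L\,|\Delta_E|_1\le\sqrt{m'L}\,|\Delta|_2.$$
Thus $|\Delta|_1\lesssim\sqrt{m'}|\Delta|_2$.

As in Candès et al. (2006), split $\Delta$ into blocks of $m'$ coordinates in decreasing order of magnitude. The block norms sum to at most $|\Delta|_2+|\Delta|_1/\sqrt{m'}\lesssim|\Delta|_2$. Applying (B.1) to pairs of blocks gives $|Z\Delta|_2^2\ge(1-C\delta)|\Delta|_2^2$, so $|\Delta|_2\lesssim\sqrt{m'L}$. In the same way, any $m'$ coordinates of $(Z^TZ-I)\Delta$ have Euclidean norm $O(\delta\sqrt{m'L})$.

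For $j\in\hat I_2\setminus E$, that coordinate equals $\bar v_j-t_2\operatorname{sgn}(\hat\theta_j)-\hat\theta_j$, which has magnitude at least $c\sqrt L$. There are therefore fewer than $m'$ such indices, and $|\hat I_2|\le2m'$.

(ii) Suppose that $|\hat I_2|\le m$ and $x_2<(1-\varepsilon)x_0$. Whp at least $3m$ indices have $|\bar v_j|>(1-\varepsilon/2)x_0\sqrt{2L}$. Choose a set $F$ of $m$ of them outside $\hat I_2\cup K$. By (B.1) and (B.3), $|Z_F^T\rho|_2\ge|\bar v_F|_2-\delta|\Delta|_2>t_2\sqrt m$. This contradicts the KKT condition. ∎

The next lemma permits union bounds over a continuum of penalties. Polynomial bounds on the length of the Lasso path are due to Li and Singer (2018), and Sharma (2026) obtains one by conditioning on columns and counting crossings. We need a version in which the response depends on the design.

In the Gaussian design, let $\mathcal F_j=\sigma(D,Z_{-j})$ and $q_j=D-Z_{-j}g_{-j}=g_jZ_j+v$. Normal conditioning gives
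$$Z_j=\frac{g_j}{n+g_j^2}\,q_j+\tilde Z_j,\qquad\tilde Z_j\sim\mathcal N\Big(0,\frac{I_n}{n+g_j^2}\Big)\ \text{independent of }\mathcal F_j.\tag{B.4}$$
Let $\rho^{(j)}(t)$ be the residual of the Lasso of $D$ after deleting column $j$. Minimize the objective over all coordinates except $\theta_j$. The result is $t|\theta_j|$ plus a differentiable convex function with derivative $-Z_j^T\rho^{(j)}(t)$ at zero. Hence
$$\pm\hat\theta_j(t)>0\iff\pm Z_j^T\rho^{(j)}(t)>t.\tag{B.5}$$

**Lemma 3 (Number of sign patterns).** *Fix $C_0$. Let the design be Gaussian and $|g|_\infty\le C_0\sqrt L$. Whp, the Lasso of $D$ on $Z$, and on each $Z_{-j}$, has at most $p^C$ sign patterns over $t\in[1,C_0\sqrt L]$.*

*Proof.* Fix one of these $p+1$ problems and a column $j$ in it. Let $a(t)$ be the residual after deleting $j$ from that problem, divided by $t$. This is the projection of $D/t$ on a polyhedron that does not depend on $t$ and has the origin in its interior. It is $\mathcal F_j$-measurable and non-zero.

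Let $1\le t<t'$. The point $D/t'+(1-t/t')a(t)$ lies on the ray from $a(t)$ through $D/t$, so it projects to $a(t)$ (cf. Wang et al., 2015). Projections are 1-Lipschitz, so $|a(t')-a(t)|_2\le(t'-t)|a(t)|_2$.

Let $\mathcal E=\{\max_l|Z_l|_2\le2\}$, which holds whp. Suppose that $\mathcal E$ holds and that the sign of $\hat\theta_j$ (positive, negative or zero) differs at $t$ and $t'$. By (B.5), $Z_j^Ta(t)$ is then within $2(t'-t)|a(t)|_2$ of $1$ or $-1$. By (B.4), this has probability $O(\sqrt n\,(t'-t))$. So on any grid, the expected number of pattern changes, counted on $\mathcal E$, is $O(p\sqrt{nL})$.

Each pattern occupies an interval of penalties, because its KKT conditions are linear in $t$. Fine grids meet every non-degenerate interval, and the single-point intervals outnumber the others by at most one. By Fatou's lemma, the expected number of patterns on $\mathcal E$ is $O(p\sqrt{nL})$. Markov's inequality and $\log n=O(L)$ finish the proof. ∎

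For the next two lemmas, fix $C_0$ and consider either of two settings.

- **(a)** The pair $(t_1,t_2)\in[1,C_0\sqrt L]^2$ is deterministic, and the coefficients are arbitrary.
- **(b)** The pair ranges over that whole square, and $|g|_\infty,|h|_\infty\le C_0\sqrt L$.

Call a pair *admissible* if $|S|\le m$. Put $U=K\setminus S$ and $J=\hat I_1\setminus(\hat I_2\cup K)$.

**Lemma 4 (Expansion).** *Whp the following hold for all admissible pairs. With $\epsilon_n=C\delta\sqrt L$, for every $j$,*
$$j\in\hat I_2\Rightarrow|g_j+\bar v_j|\ge t_2-\epsilon_n,\qquad j\notin\hat I_2\Rightarrow|g_j+\bar v_j|\le t_2+\epsilon_n,\tag{B.6}$$
*and likewise for $\hat I_1$, $h_j+\bar u_j$ and $t_1$. Moreover,*
$$\frac{n\sigma_v}{\sigma_\eta}(\tilde\alpha-\hat\alpha)=\sum_{j\in U}g_jb_j-(1+o(1))\,\Omega+o(kL),\qquad\Omega=\sum_{j\in J}\bar v_j\bar e_j+O(\delta L|J|).\tag{B.7}$$

*Proof.* Write $P_2=P_{\hat I_2}$ and $M_2=M_{\hat I_2}$.

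*Step 1: the denominator.* For $T=\hat I_2$ or $T=S$, we have $M_TD=\rho-P_T\rho$ and $|P_T\rho|_2\lesssim|Z_T^T\rho|_2\le t_2\sqrt m$. With (B.3), this gives
$$|M_2D-v|_2+|M_SD-v|_2\lesssim\sqrt{mL},\qquad Q=|v|_2^2+O(\sqrt{nmL}).\tag{B.8}$$

*Step 2: selection.* We prove (B.6), together with
$$Z_j^TM_2D=g_j+\bar v_j+O(\delta\sqrt L)\qquad\text{for }j\notin\hat I_2.\tag{B.9}$$
Both are immediate for the orthogonal design. For the Gaussian design we leave out one column at a time, a device also used by Javanmard and Montanari (2018).

On a sign pattern with support $T$ and signs $\xi_T$,
$$\rho^{(j)}(t)=M_TD+tZ_T(Z_T^TZ_T)^{-1}\xi_T.$$
Let $V$ be the span of the two vectors on the right and $q_j$. These spaces are $\mathcal F_j$-measurable and have dimension at most three. For each $j$ there is one such space in setting (a), and there are whp at most $p^C$ in setting (b). By (B.4) and a union bound, whp $|P_V\tilde Z_j|_2\lesssim\sqrt{L/n}$ for all $j$ and $V$. Since $|q_j|_2\lesssim|g_j|+\sqrt n$, we obtain
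$$|Z_j^Ta|\lesssim(|g_j|+\sqrt L)\,|a|_2/\sqrt n\qquad\text{for all }a\in V.\tag{B.10}$$

If $|g_j|>C_1\sqrt{mL}$ for a large constant $C_1$, then $j\in\hat I_2$ by (B.3), and (B.6) is clear. Otherwise $|\hat\theta_j|\lesssim\sqrt{mL}$. The vector $\rho$ is the residual of the Lasso of $D-Z_j\hat\theta_j$ on $Z_{-j}$, so $|\rho^{(j)}-\rho|_2\le|Z_j\hat\theta_j|_2$. Hence $|\rho^{(j)}-q_j|_2\lesssim\sqrt{mL}$. Also $Z_j^Tq_j=g_j+\bar v_j+O(\delta|g_j|)$. By (B.10),
$$Z_j^T\rho^{(j)}=g_j+\bar v_j+O\big(\delta(|g_j|+\sqrt L)\big).$$
If $|g_j|>(2C_0+4)\sqrt L$, then both $|Z_j^T\rho^{(j)}|$ and $|g_j+\bar v_j|$ exceed $t_2$. Otherwise the error is $O(\delta\sqrt L)$. In either case (B.5) gives (B.6).

If $j\notin\hat I_2$, then $|g_j|\lesssim\sqrt L$, and deleting column $j$ does not change the solution. Thus $M_2D-q_j\in V$, and (B.9) follows from (B.8) and (B.10).

*Step 3: independence.* The noise $e$ is independent of $(Z,v)$, which determines the possible sets $\hat I_2$. There are whp at most $p^C$ of these sets, and at most $p+1$ for the orthogonal design. By a normal union bound, whp
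$$|(M_2D-v)^Te|\lesssim\sqrt m\,L=o(kL),\qquad|Z_j^TP_2e|\lesssim\sqrt L\,|P_2Z_j|_2\lesssim\delta\sqrt L\quad(j\notin\hat I_2).\tag{B.11}$$

*Step 4: the numerator.* Let $F=\hat I_1\setminus\hat I_2$ and $W_0=Z_Ub_U+e$, so that $M_SW=M_SW_0$. By (B.6) for both Lasso steps, $|g_j|+|b_j|\lesssim\sqrt L$ on $U$. Partialling out gives
$$N=D^TM_2W_0-(Z_F^TM_2D)^T(Z_F^TM_2Z_F)^{-1}Z_F^TM_2W_0.\tag{B.12}$$
By (B.9), (B.11) and $\sum_{j\in K}|\bar v_j|\lesssim k$, the first term is $v^Te+\sum_{j\in U}g_jb_j+o(kL)$.

The matrix $Z_{F\cup U}^TM_2Z_{F\cup U}$ is a Schur complement in the Gram matrix of $S\cup K$. Its eigenvalues therefore lie in $[1-\delta,1+\delta]$. So $(Z_F^TM_2Z_F)^{-1}=I+O(\delta)$ and $\|Z_F^TM_2Z_U\|_2\le\delta$. With errors measured in Euclidean norm, (B.9) and (B.11) then give
$$Z_F^TM_2D=(g+\bar v)_F+O\big(\delta\sqrt{|F|L}\big),\qquad Z_F^TM_2W_0=\bar e_F+O\big(\delta\sqrt{(|F|+k)L}\big).$$
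Both leading vectors have entries $O(\sqrt L)$. Hence the product subtracted in (B.12) is
$$\sum_{j\in F}(g_j+\bar v_j)\bar e_j+O\big(\delta L(|F|+k)\big).$$
The indices in $F\cap K$ contribute $O(k\sqrt L)$ to this sum, and $F\setminus K=J$. Therefore $N-v^Te=\sum_{j\in U}g_jb_j-\Omega+o(kL)$.

Finally, (B.2) and (B.8) give $Q=n(1+o(1))$ and
$$\frac NQ-\frac{v^Te}{|v|_2^2}=\frac{N-v^Te}Q+O\Big(\frac{\sqrt m\,L}n\Big).$$
This proves (B.7). ∎

**Lemma 5 (Over-selection).** *Fix $\varepsilon>0$. Whp the following hold for all admissible pairs.*

*(i) If $r>0$, then $|\Omega|\le p^{1-H(x)+\varepsilon}$. If also $H(x)\le1-\varepsilon$, then $\Omega\ge p^{1-H(x)-\varepsilon}$. In particular, $\Omega\ge-p^{2\varepsilon}$ for every $x$.*

*(ii) If $r=0$, then $\Omega=o(kL)$.*

*Proof.* By Lemma 2(ii), admissible $x$ lie in a fixed compact subset of $(0,\infty)^2$.

(i) We count extreme points on the exponent scale, as in Donoho and Jin (2004). Put $z^j=\zeta_j/\sqrt{2L}$ and
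$$\mathcal R(x)=\{z\in\mathbb R^2:\ |rz_1+sz_2|\ge x_1,\ |z_1|\le x_2\}.$$
This region is the union of a convex set and its reflection through the origin. Its points of least norm are $\pm z^*$, where
$$z_1^*=\min\{rx_1,x_2\},\qquad z_2^*=(x_1-rz_1^*)/s\ge sx_1,\qquad|z^*|_2^2=H(x).$$
Both coordinates of $z^*$ are positive and bounded away from zero. On the convex part containing $z^*$, we have $|z|_2^2\ge H(x)+|z-z^*|_2^2$. So there is $c_1>0$, uniform over a neighborhood of the compact set, such that
$$z\in\mathcal R(x)\ \text{ and }\ z_1z_2\le c_1\quad\Longrightarrow\quad|z|_2^2\ge H(x)+c_1.$$
Call such points *bad*.

The density of $z^j$ is $(L/\pi)p^{-|z|_2^2}$. Hence $\mathbb P(|z^j|_2^2\ge y)=p^{-y}$ and $\mathbb P(z^j\in\mathcal R(x))=p^{-H(x)+o(1)}$. Fix $0<\varepsilon'<\min\{\varepsilon,c_1\}/5$. For a fixed $x$, the inequalities of Markov and Chebyshev show that whp:

- at most $p^{1-H(x)+\varepsilon'}$ of the points $z^j$, $j\notin K$, lie in $\mathcal R(x)$;
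- at least $p^{1-H(x)-\varepsilon'}$ of them do, if $H(x)<1$;
- at most $p^{1-H(x)-c_1+\varepsilon'}$ of them are bad.

Apply these statements on a fixed finite grid. For admissible $x$, choose a grid point $x^+$ with smaller first coordinate and larger second coordinate, each differing by between one and two grid steps. Choose $x^-$ in the opposite direction. If the grid is fine enough, then $|H(x^\pm)-H(x)|\le\varepsilon'$. By (B.1) and (B.6), for large $p$,
$$\{j\notin K:z^j\in\mathcal R(x^-)\}\subseteq J\subseteq\{j\notin K:z^j\in\mathcal R(x^+)\}.$$
Thus $|J|\le p^{1-H(x)+2\varepsilon'}$. If $H(x)\le1-\varepsilon$, then also $|J|\ge p^{1-H(x)-2\varepsilon'}$, and only a fraction $o(1)$ of $J$ is bad.

Each product $\bar v_j\bar e_j=2L(z_1^jz_2^j+o(1))$ is $O(L)$. So $|\Omega|\lesssim L|J|$ always, and $\Omega\ge c_1L|J|$ when $H(x)\le1-\varepsilon$. This proves (i).

(ii) Let $J_0=\{j\notin K:|\zeta_{j2}|>t_1,\ |\zeta_{j1}|\le t_2\}$. Condition on all the absolute values $|\zeta_{ji}|$. There are at most $(p+1)^2$ possible sets $J_0$, and the signs of the products $\zeta_{j1}\zeta_{j2}$ are independent and symmetric. Hoeffding's inequality gives, whp and uniformly,
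$$\Big|\sum_{j\in J_0}\zeta_{j1}\zeta_{j2}\Big|\lesssim L^{3/2}|J_0|^{1/2}.$$
This is $o(kL)$ whenever $|J_0|\le2m$, because $mL=o(k^2)$. For the orthogonal design $J=J_0$, and we are done.

For the Gaussian design, an index in exactly one of $J$ and $J_0$ has $|\zeta_{j2}|$ within $C\epsilon_n$ of $t_1$, or $|\zeta_{j1}|$ within $C\epsilon_n$ of $t_2$. By Lemma 2(ii), $x_1,x_2\ge x_0-\varepsilon'$ for any fixed small $\varepsilon'>0$. Cover the relevant range by polynomially many intervals of length $\epsilon_n$. Each contains, in expectation, at most $\delta p^{\mu+3\varepsilon'}$ of the values $|\zeta_{ji}|$. By Bernstein's inequality, whp $J$ and $J_0$ differ in $O(\delta p^{\mu+3\varepsilon'}+L)$ indices, uniformly.

Assumption 2(iii) gives $\delta m\lesssim k\sqrt L\,p^{-c/2}$. So for small $\varepsilon'$ this number of indices is $o(k)$, and each contributes $O(L)$. Replacing $(\bar v_j,\bar e_j)$ by $\zeta_j$ costs $O(\delta Lm)=o(kL)$, as does the remainder in $\Omega$. ∎

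### B.2 Main proof for Proposition 2

Lemma 2(i), applied to both Lasso steps, gives $|S|\le m$ whp. We use setting (a).

For $j\in U$, (B.6) gives $|g_j|\le t_2+\epsilon_n+|\bar v_j|$ and $|h_j|\le t_1+\epsilon_n+|\bar u_j|$. Since $sb_j=h_j-rg_j$, (B.2) yields
$$\sum_{j\in U}|g_jb_j|\le2kL\,B(x)/s+o(kL).\tag{B.13}$$
Note also that $(n\sigma_v/\sigma_\eta)\,\omega_n=2kL/s$.

In case (i), Lemma 5 gives $\Omega=o(kL)$, and the upper bound follows from (B.7). For the lower bound, take $g_j=(1-\varepsilon)t_2$ and $h_j=-(1-\varepsilon)t_1$ on a set $K$ of size $k$. By (B.6), a selected member of $K$ has $|\bar v_j|+|\bar u_j|\gtrsim\sqrt L$. By (B.2), there are $O(k/L)$ such indices. Hence
$$\sum_{j\in U}g_jb_j=-(1-\varepsilon)^2\,2kL\,B(x)/s+o(kL),$$
and (B.7) gives the claim.

In case (ii), Lemma 5(i) gives $\Omega=p^{1-H(x)+o_P(1)}$. Since $1-H(x)>\kappa$, this term dominates (B.13) and the remainder in (B.7). ∎

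### B.3 Main proof for Proposition 3

Both $B$ and $H$ are homogeneous of degree two, and $x_*\ge x_0$. Part (ii) therefore follows from Proposition 2(i).

For part (i), we first restrict the range of penalties. Whp $|Z^TD|_\infty\lesssim\sqrt L$. For the orthogonal design, this follows from (B.2). For the Gaussian design, write $Z_j^TD=|Z_j|_2^2g_j+Z_j^T(D-Z_jg_j)$. The last term is conditionally centered normal with variance $|D-Z_jg_j|_2^2/n$, which is whp at most $2$ for all $j$. The same bound holds for $Y$.

So for large $C_0$, every $t_i\ge C_0\sqrt L$ selects nothing and can be replaced by $C_0\sqrt L$. By Lemma 2(ii), every pair with $|S|\le m$ has $x_1,x_2\ge(1-\varepsilon/2)x_0$. We are therefore in setting (b).

On $K$, we have $g_jb_j=-(1-\varepsilon)^2\,2LB_*/s<0$. There are two cases.

*Case 1: $x_1\ge(1-\varepsilon/2)x_*$.* Both $t_1-|h_j|$ and $t_2-|g_j|$ are at least $c\sqrt L$. As in Section B.2, only $O(k/L)$ members of $K$ are selected. Lemma 5 gives $\Omega\ge-o(kL)$. By (B.7),
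$$\tilde\alpha-\hat\alpha\le-\{(1-\varepsilon)^2-o(1)\}B_*\omega_n,$$
which implies (4).

*Case 2: $x_1<(1-\varepsilon/2)x_*$.* This requires $x_*>x_0$, so $r>0$. The function $H$ increases in $x_1$ and does not increase in $x_2$. Hence
$$H(x)\le(1-\varepsilon/2)^2H(x_*,x_0)=(1-\varepsilon/2)^2(1-\kappa).$$
Lemma 5(i) gives $\Omega\ge p^{\kappa+c}$ for some $c>0$. Since $\sum_{j\in U}g_jb_j\le0$, (B.7) again implies (4).

All these estimates hold on a single event, uniformly over admissible pairs. ∎

### B.4 Corollary 2

We have $\omega_n/\sigma_\alpha\to2\ell/s$, so part (i) follows from the two parts of Proposition 3.

For part (ii), use the coefficients in Proposition 3(i). By (4), up to an event of vanishing probability, coverage requires
$$\frac{\hat\alpha-\alpha^*}{\sigma_\alpha}\ge(1-3\varepsilon)B_*\frac{\omega_n}{\sigma_\alpha}-z-o_P(1).$$
The left side is asymptotically standard normal. Letting $\varepsilon\downarrow0$ completes the proof. ∎
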